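# ONE-PASS LEARNING OF HIGH-DIMENSIONAL GAUSSIAN PHONEME MODELS WITH SUBQUADRATIC MEMORY COSTS NEARLY THE SQUARE ROOT OF THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order online learners are often analyzed with a full $D\times D$ matrix but run with its diagonal. We show how much data any such saving must cost. Consider two well-separated phonemes that emit Gaussian frames with an unknown shared covariance of condition number at most $\kappa$, in i.i.d. utterances of fixed length. With the full matrix, $O(D)$ training frames suffice. We prove that, for every fixed large $\kappa$ and all sufficiently large $D$, every one-pass learner with at most $2^{-\sqrt\kappa}D^2$ bits needs $\Omega(D\sqrt\kappa/\log\kappa)$ frames to do noticeably better than ignoring the audio. The learner may be randomized, nonlinear and computationally unbounded. Accelerated stochastic gradient descent matches the bound to within $O(\log^2\kappa)$. The same bound holds for Gaussian linear regression with a constant noise level.

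## 1. INTRODUCTION

Online training of a speech recognizer keeps a summary of the utterances seen so far and discards the data. Confidence-weighted algorithms [2, 3] include a covariance matrix in this summary. Crammer and Lee [1] applied them to phoneme recognition. Their loss bound rests on the full-matrix update, but storage forced them to implement diagonal variants, and they left guarantees for the other variants to future work. Behind this lies a question about all algorithms: on ordinary i.i.d. data, can a small summary do the work of the full matrix?

Over finite fields, subquadratic memory can make learning exponentially slower [4]. Much less is known for real-valued data. Sharan, Sidford and Valiant [5] proved that nearly noiseless isotropic regression to accuracy $\epsilon$ with $D^2/4$ bits takes $\Omega(D\log\log(1/\epsilon))$ samples. For noiseless data this was recently improved to $\Omega(D\log(1/\epsilon))$ [6]. Both bounds reduce to $\Omega(D)$ at constant accuracy. The authors of [5] conjectured that, on ill-conditioned Gaussian data, subquadratic memory forces a polynomial dependence on the condition number.

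Other memory lower bounds concern worst-case streams [7], sparse or mixture models [8], or oracles for optimization and feasibility [9, 10, 11, 12]. Lower bounds on matrix–vector queries [13] do not apply either, because a learner can process its samples in arbitrary ways.

We prove a polynomial dependence on the condition number for i.i.d. Gaussian data, with the optimal exponent $1/2$. To our knowledge it is the first bound of this kind for unrestricted memory-bounded learners. The result holds for one pass, with $\kappa$ fixed as $D$ grows, and with noisy labels. It therefore establishes a version of the conjecture of [5], but not its noiseless form or the range in which $\kappa$ is a power of $D$.

Our hard covariance is a Wishart matrix, as in [13]. Its best classifier is spread along a chain of about $\sqrt\kappa$ Krylov vectors, as in the classical bounds of [14]. We show that $D$ samples advance a small-memory learner only $O(\log\kappa)$ links along this chain. The induction resembles pointer chasing [15], and it measures each memory update by its Fisher information, as is done for quantized data in [16]. The main new step is Lemma 4, which shows that an arbitrary update cannot be sensitive to a direction that the learner has not yet found.

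## 2. METHODS

### 2.1. Problem Setting

An utterance has a fixed length $T$. Its labels $\vec y=(y_1,\dots,y_T)$ follow any known law with $\mathrm E y_i=0$ and $\mathrm E y_i^2=1$. Its frames are

$$x_i=y_i\mu+\xi_i\in\mathbb R^D,\qquad \xi_i\sim N(0,\Sigma)\text{ i.i.d., independent of }\vec y .$$

A symmetric Markov chain on $\{\pm1\}$ gives a two-phoneme hidden Markov model. Taking $T=1$ and $y\sim N(0,1)$ gives linear regression with Gaussian covariates and Gaussian noise.

The vector $\mu$ is known and $\Sigma$ is not. Write $\|w\|_\Sigma^2=w^\top\Sigma w$, $w^*=\Sigma^{-1}\mu$ and $\Delta_*=\|w^*\|_\Sigma$. The class $\mathcal P(D,\kappa,\Delta)$ consists of the pairs $(\mu,\Sigma)$ with

$$I/\kappa\preceq\Sigma\preceq I,\qquad \Delta\le\Delta_*\le2\Delta .$$

For binary labels, $\mathrm{sign}(w^*\cdot x)$ has frame error at most $\Phi(-\Delta)$, where $\Phi$ is the normal distribution function. In regression the optimal squared error is at most $1/(1+\Delta^2)$.

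### 2.2. Model

An *$M$-bit learner* reads independent labeled utterances, once each, and keeps a state in $\{0,1\}^M$ between them. The new state is an arbitrary measurable function of the old state, the utterance, the round number and a random string $\omega$ of unlimited length. After training, the learner labels a fresh utterance $\vec x$ by an arbitrary function of $(\vec x,S,\omega)$, where $S$ is its final state.

Information and divergence are in nats. Matrix norms are spectral unless marked $F$, and $A^+$ is the pseudoinverse. The letters $C$ and $c$ denote positive absolute constants.

### 2.3. Learning

Call $w$ *$\varepsilon$-accurate* if $\|w-w^*\|_\Sigma\le\varepsilon\Delta_*$. Such a vector has $w\cdot\mu/\|w\|_\Sigma\ge\sqrt{1-\varepsilon^2}\,\Delta$, so its frame error is at most $\Phi(-\sqrt{1-\varepsilon^2}\,\Delta)$.

With the full matrix, $O(D/\varepsilon^2)$ frames suffice for every $\kappa$. With probability at least $0.9$, the sample covariance $\hat\Sigma$ of the vectors $x_i-y_i\mu$ then satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\varepsilon/2$, and $\hat\Sigma^{-1}\mu$ is $\varepsilon$-accurate.

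With little memory one can use the accelerated method of Jain et al. [17], shown in Fig. 1. We adapt their potential argument to our setting.

> **Initialize:** $w=z=0$, $\ \eta=\varepsilon^2/100$, $\ h=\eta/(2D+3)$, $\ \tau=h/\sqrt\kappa$, $\ n=\lceil\tau^{-1}\ln(2\kappa/\eta)\rceil$.
>
> **For** $i=1,\dots,n$:
> 1. Set $\bar w=(w+\tau z)/(1+\tau)$, $\ \xi=x_i-y_i\mu$, $\ g=\xi\xi^\top\bar w-\mu$.
> 2. Update $w\leftarrow\bar w-hg$ and $z\leftarrow(1-\tau)z+\tau\bar w-\tau\kappa g$.
>
> **Output:** the $\bar w$ of round $i$, with $i$ drawn in advance with probability proportional to $(1-\tau)^{n-i}$.

**Fig. 1.** An accelerated learner that stores $O(D)$ numbers.

**Proposition 1** *For $0<\varepsilon\le1/2$, the learner of Fig. 1 uses $O(D\sqrt\kappa\,\varepsilon^{-2}\ln(\kappa/\varepsilon))$ frames and can be run in $O(D\ln(D\kappa/\varepsilon))$ bits. Its output is $\varepsilon$-accurate with probability at least $0.9$.*

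*Proof.* Let $e=\bar w-w^*$, $\tilde z=z-w^*$ and $V=\|w-w^*\|^2+\kappa^{-1}\|\tilde z\|^2_{\Sigma^{-1}}$. Given the past, $\mathrm Eg=\Sigma e$ and

$$\mathrm E\|g\|^2\le \mathrm E\|g\|_{\Sigma^{-1}}^2=\|e\|_\Sigma^2+(D+1)\|\bar w\|_\Sigma^2\le(2D+3)(\|e\|_\Sigma^2+\Delta_*^2).$$

Expand both squares, using convexity, $\Sigma^{-1}\preceq\kappa I$ and $\|w-w^*\|^2\ge\|e\|^2+2\tau e\cdot(e-\tilde z)$. This gives

$$\mathrm EV_{\rm new}\le(1-\tau)V-2h(1-\eta)\|e\|_\Sigma^2+2h\eta\Delta_*^2 .$$

Unbiased rounding of $w$ and $z$ to a grid of spacing $\Delta/\mathrm{poly}(D,\kappa,1/\varepsilon)$ adds at most $h\eta\Delta_*^2$. Initially $V\le2\kappa\Delta_*^2$. Unrolling shows that the output has $\mathrm E\|e\|_\Sigma^2\le5\eta\Delta_*^2$, so it is $\varepsilon$-accurate with probability at least $0.95$. By Markov's inequality and a union bound, all iterates stay below $\Delta\cdot\mathrm{poly}(D,\kappa,1/\varepsilon)$ with probability at least $0.99$. ∎

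## 3. ANALYSIS

We use three standard facts.

**(F1)** Let $\nu$ have density $f$ relative to $N(0,\sigma^2I)$, and divergence $\mathrm{KL}$ from it. If $f$ is smooth and positive, then $\mathrm{KL}\le\frac{\sigma^2}2\mathrm E_\nu\|\nabla\ln f\|^2$ [18]. In general the two laws have a coupling with mean squared distance at most $2\sigma^2\mathrm{KL}$ [19]. In particular, the mean of $\nu$ has squared norm at most $2\sigma^2\mathrm{KL}$.

**(F2)** For laws $\nu,\nu_0$ we have $\mathrm E_\nu\psi\le \mathrm{KL}(\nu\|\nu_0)+\ln \mathrm E_{\nu_0}e^\psi$.

**(F3)** Let $G$ be an $r\times r'$ standard Gaussian matrix with $r\le r'$. Its singular values lie in $\sqrt{r'}\pm(\sqrt r+\lambda)$ with probability at least $1-2e^{-\lambda^2/2}$ [20]. If $r'-r\ge4$ and $\lambda\ge1$, then $\|G^+\|\le\lambda e\sqrt{r'}/(r'-r+1)$ with probability at least $1-\lambda^{-(r'-r)}$ [21, Prop. 10.4].

### 3.1. The hard distribution

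Fix $\Delta\ge1$, $T$ and a large $\kappa$, and put

$$L=\lfloor\sqrt\kappa/15\rfloor,\quad N=\lceil(1+1/L)D\rceil,\quad s=\sqrt{1+1/L},\quad\theta^2=2\Delta^2/L .$$

Let $A$ be a $D\times N$ matrix with independent $N(0,1/D)$ entries. Frames are

$$x=Ag+\theta y e_1,\qquad g\sim N(0,I_N),$$

and we call $g$ the *latent vector* of the frame.

Throughout, $o(1)$ refers to $D\to\infty$ with the other parameters fixed, and is uniform over learners. By (F3), $\|A\|\le3$ and $\|A^+\|\le5L$ with probability $1-o(1)$, and

$$\mathrm E\big[\|A^+\|^2;\ \|A^+\|>5L\big]=o(1).\tag{1}$$

Also $((AA^\top)^{-1})_{11}$ has the law of $D/\chi^2_{N-D+1}$ and tends to $L$. So, after dividing the frames by 3, the instance belongs to $\mathcal P(D,\kappa,\Delta)$ with probability $1-o(1)$.

**The chain.** Golub–Kahan bidiagonalization from $u_0=e_1$ produces orthonormal vectors $u_j\in\mathbb R^D$ and orthonormal vectors $v_j\in\mathbb R^N$ with

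$$A^\top u_j=\alpha_jv_j+\beta_jv_{j-1},\qquad Av_j=\alpha_ju_j+\beta_{j+1}u_{j+1},\qquad\beta_0=0.\tag{2}$$

We only need links $j\le L$. The coefficients are independent, with $D\alpha_j^2\sim\chi^2_{N-j}$ and $D\beta_j^2\sim\chi^2_{D-j}$ for $j\ge1$, and $D\alpha_0^2\sim\chi^2_N$ [22]. Hence $\alpha_j\to s$, and $\beta_j\to1$ for $j\ge1$.

Let $U_l$ and $V_l$ be the spans of the vectors up to index $l$. Let $\mathcal F_l$ be generated by the vectors and coefficients up to index $l$. The construction has so far revealed only $A^\top$ on $U_l$ and $A$ on $V_{l-1}$. Given $\mathcal F_l$, the block of $A$ from $V_{l-1}^\perp$ to $U_l^\perp$ therefore still has independent $N(0,1/D)$ entries, and the rest of $A$ is known.

**Batches and windows.** Consider a learner with $M\le2^{-15L}D^2$ bits and at most $tD$ training frames, where $t\ge1$. Condition on $\omega$ and on the training labels. The learner is then a deterministic function of the vectors $Ag$.

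Divide the frames into *batches* of size $m$, the least multiple of $T$ that is at least $4^{-L}D/L^2$. For large $D$,

$$L^2m/D\le2\cdot4^{-L},\qquad (M+1)/(mD)\le4^{-L}.\tag{3}$$

Group the batches into *windows* of $\lfloor\epsilon_0D/m\rfloor$ batches, where $\epsilon_0$ is a small absolute constant chosen in Lemma 3. After padding with ignored frames there are $W\le Ct$ windows. We assume $W\le L$.

### 3.2. Sensitivity of an update

Let $G_b\in\mathbb R^{m\times N}$ contain the latent vectors of batch $b$ as rows. The state $S_b$ after this batch is a function of $S_{b-1}$ and $G_bA^\top$. Define

$$Z_b=\mathrm E\big[G_b^\top G_b-mI\ \big|\ A,S_{b-1},S_b\big].$$

For a vector $a\in\mathbb R^N$ that is a function of $A$ and the latent vectors of other batches, define the seminorm

$$|a|_b=\Big(\frac{\mathrm E\|Z_ba\|^2}{mD}\Big)^{1/2}.$$

It measures how much the update records about direction $a$. Since $\mathrm E(G_b^\top G_b-mI)^2=m(N+1)I$, Jensen's inequality gives

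$$|a|_b^2\le3\,\mathrm E\|a\|^2.\tag{4}$$

The matrix $Z_b$ also gives the gradient of the likelihood. The $N(0,AA^\top)$ log density at $Ag$ has $A$-gradient $(A^+)^\top\mathrm E[gg^\top-I\mid A,Ag]$. Therefore

$$\nabla_A\ln\Pr(S_b\mid S_{b-1},A)=(A^+)^\top Z_b.\tag{5}$$

The memory constraint enters only through the next lemma.

**Lemma 2** *Let $G$ be an $m\times N$ standard Gaussian matrix with $m\le N$, and let $F=F(G)$ take at most $2^M$ values. Then $Z=\mathrm E[G^\top G-mI\mid F]$ satisfies $\mathrm E\|Z\|_F^2\le CN(M+1)$.*

*Proof.* Let $\pi_F$ be the probability of the observed value of $F$. By (F1), there is a standard Gaussian $G'$, independent of $F$, with $\mathrm E[\|G-G'\|_F^2\mid F]\le2\ln(1/\pi_F)$. Since $Z=\mathrm E[G^\top G-G'^\top G'\mid F]$,

$$\|Z\|_F^2\le2\ln(1/\pi_F)\ \mathrm E\big[(\|G\|+\|G'\|)^2\mid F\big].$$

Apply Cauchy–Schwarz, using $\mathrm E\|G\|^4\le CN^2$ and $\Pr(\ln(1/\pi_F)>M\ln2+\lambda)\le e^{-\lambda}$. ∎

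### 3.3. Columns that the current window has not seen

Fix a batch $b$ in window $k$, and introduce the following objects.

- $\Pi$ is the list of states after all batches of windows $1,\dots,k-1$.
- $\Gamma$ is the list of latent vectors of window $k$ that precede batch $b$.
- $P$ is the orthogonal projection onto the span of $\Gamma$, and $P^\perp=I-P$. It is uniformly distributed, independent of $(A,\Pi)$, and has rank $pN\le\epsilon_0D$. Put $q=\sqrt{1-p}$.

We also allow the start of a fictitious window $W+1$, where $P=0$.

Let $\tilde v_l$ be the normalized component of $v_l$ orthogonal to $V_{l-1}$ and to $\Gamma$. Let $n_l$ be the projection of $A\tilde v_l$ onto $U_l^\perp$, and put

$$A_l=A-n_l\tilde v_l^\top,\qquad\mathcal G_l=\sigma(\mathcal F_l,\Gamma,A_l),\qquad\mathcal I_l=I(n_l;\Pi\mid\mathcal G_l).$$

Thus $\mathcal I_l$ is what earlier windows reveal about one column, given all the rest of the matrix. Three properties follow from the description of $A$ given $\mathcal F_l$.

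**(a)** Given $\mathcal G_l$, the vector $n_l$ is centered Gaussian on $U_l^\perp$, with variance $1/D$ in each direction.

**(b)** $AP=A_lP$. Hence $AP$ is $\mathcal G_l$-measurable, and $S_{b-1}$ is determined by $(\mathcal G_l,\Pi)$.

**(c)** Let $B_l$ be $A$ composed with the projection onto $(V_l+\mathbb R\tilde v_l)^\perp$. It is a $\mathcal G_l$-measurable Gaussian block with range $U_l^\perp$, and it has $D-l-1$ rows and at least $N-l-2$ columns. So (1) holds for $B_l$ too, and

$$n_l=A_lB_l^+n_l,\qquad B_l^+n_l\perp\tilde v_l.\tag{6}$$

Write $X\approx Y$ if $\mathrm E\|X-Y\|^2=o(1)$. The next lemma says that the data of one window carry the chain forward only with geometric decay.

**Lemma 3** *For a suitable absolute constant $\epsilon_0$ and every $j\le L$,*

$$v_j\approx\rho_j+\sum_{l<j}H_{jl}\,n_l .$$

*Here $\rho_j$ is a function of $(A,\Gamma)$ with $\|\rho_j\|\le C3^{-j}$, and $H_{jl}$ is a $\mathcal G_l$-measurable matrix with $\|H_{jl}\|\le C3^{l-j}$.*

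*Proof.* All norms below have bounded moments of every order, so it suffices to prove the approximations in probability. Since $P$ is uniform and independent of $A$, we have $v_i^\top Pv_j\approx p\,\delta_{ij}$. Hence $P^\perp v_j\approx q\tilde v_j$. By (2),

$$A\tilde v_j=n_j+\alpha_j(v_j\cdot\tilde v_j)u_j\approx n_j+sq\,u_j .$$

Put $K=AP$ and $z_j=Pv_j$. Substituting $v_j\approx z_j+q\tilde v_j$ in (2) gives

$$u_{j+1}\approx Kz_j-sp\,u_j+qn_j,\qquad sz_{j+1}\approx K^\top u_{j+1}-z_j .$$

Equivalently,

$$\binom{u_{j+1}}{z_{j+1}}\approx R\binom{u_j}{z_j}+q\binom{I}{K^\top/s}n_j,\qquad R=\begin{pmatrix}-spI&K\\-pK^\top&(K^\top K-P)/s\end{pmatrix}.$$

By (F3), $\|K^\top K-P\|\le C\sqrt{\epsilon_0}$ with probability $1-o(1)$. This event is $\mathcal G_l$-measurable for every $l$, and outside it we set all coefficients to zero. On it, $R$ is within $C\sqrt{\epsilon_0}$ of the nilpotent matrix whose only nonzero block is $K$. For small $\epsilon_0$ we get $\|R\|\le2$ and $\|R^2\|\le1/16$, so $\|R^i\|\le8\cdot4^{-i}$.

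Unrolling the recursion gives the claimed representation for $z_j$. It also gives

$$u_j\approx r_j+\sum_{l<j}H_{j-1-l}\,n_l,\qquad\|r_j\|\le C4^{-j},\quad\|H_i\|\le C4^{-i},\quad H_0=qI,$$

where each $H_i$ is a function of $(K,P)$.

Let $\tau_i=\mathrm{tr}(H_i)/D$. On $\ker K^\top$, whose codimension is at most $\epsilon_0D$, the matrix $H_i$ acts as $q(-sp)^iI$. Hence $\tau_0=q$, and $|\tau_i|\le C\epsilon_04^{-i}$ for $i\ge1$. By (a) and (b), $n_l^\top H_in_l\approx\tau_i$.

It remains to represent $\tilde v_j$. By (2), $sq\,\tilde v_j\approx P^\perp A^\top u_j-q\tilde v_{j-1}$ for $j\ge1$. Insert the expansion of $u_j$, using $A^\top=A_l^\top+\tilde v_ln_l^\top$ in its $l$th term. The contribution $\tau_0\tilde v_{j-1}$ cancels $-q\tilde v_{j-1}$, which leaves

$$sq\,\tilde v_j\approx P^\perp A^\top r_j+\sum_{l<j}P^\perp A_l^\top H_{j-1-l}\,n_l+\sum_{l\le j-2}\tau_{j-1-l}\,\tilde v_l .$$

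We may replace $A$ and $A_l$ by zero whenever their own norms exceed 6. Decrease $\epsilon_0$ until $\sum_{i\ge1}|\tau_i|3^{i+1}\le sq/2$. Induction on $j$, starting with $\tilde v_0$ as its own remainder, now gives the representation for $\tilde v_j$ with an absolute constant. Finally, $v_j\approx z_j+q\tilde v_j$. ∎

Next we bound the sensitivity of an update to an unknown column. The difficulty is that $Z_b$ itself depends on that column. We isolate this dependence in a single linear combination of the frames of the batch.

**Lemma 4** *If $H$ is a $\mathcal G_l$-measurable $N\times D$ matrix with $\|H\|\le1$, then*

$$|Hn_l|_b^2\le C\big(\mathcal I_l/D+4^{-L}\big)+o(1).$$

*Proof.* Drop the indices of $G_b,\tilde v_l,n_l,B_l,\mathcal G_l$, and put $a=Hn$. Define

$$\gamma=G\tilde v,\qquad\hat\gamma=\gamma/\|\gamma\|,\qquad r=G^\top\hat\gamma,\qquad G^\circ=(I-\hat\gamma\hat\gamma^\top)G .$$

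Condition on $(\mathcal G,\Pi,n,\gamma)$. Then $r=\|\gamma\|\tilde v+\zeta$, where $\zeta$ is standard Gaussian on $\tilde v^\perp$. Independently, $G^\circ$ is standard Gaussian on $\hat\gamma^\perp\otimes\tilde v^\perp$. The learner receives

$$GA^\top=\hat\gamma(Ar)^\top+G^\circ A_l^\top .$$

Let $\mathcal H=\sigma(\mathcal G,\Pi,\gamma,Ar)$. By (b), $S_b$ is determined by $\mathcal H$ and $G^\circ$. Moreover, $G^\circ$ is independent of $n$ given $\mathcal H$.

*Step 1: $\mathcal H$ adds little information about $n$.* By (6), $Ar=A_l(\|\gamma\|\tilde v+\zeta+\|\gamma\|B^+n)$. So $Ar$ reveals $n$ only through a Gaussian channel with signal $\|\gamma\|B^+n$. Using (1) and (3),

$$I(n;\mathcal H\mid\mathcal G)\le\mathcal I_l+\tfrac12\mathrm E\|\gamma\|^2\|B^+n\|^2\le\mathcal I_l+C4^{-L}D.\tag{7}$$

*Step 2: replace $Z_b$ by a matrix that does not depend on $n$.* We have $G^\top G-mI=Y+Y'$, where

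$$Y=G^{\circ\top}G^\circ-(m-1)(I-\tilde v\tilde v^\top),\qquad Y'=rr^\top-I-(m-1)\tilde v\tilde v^\top .$$

By (a), $\tilde v\cdot a$ is conditionally centered Gaussian with variance at most $1/D$. Thus $r\cdot a=\|\gamma\|\tilde v\cdot a+\zeta\cdot a$ has a bounded fourth moment, and $\mathrm E\|Y'a\|^2=O(D)$.

Let $Z^\circ=\mathrm E[Y\mid\mathcal H,S_b]$. Conditioning also on $n$ does not change this expectation. On the other hand, $Z_b=\mathrm E[Y+Y'\mid\mathcal G,n,\Pi,S_b]$. Jensen's inequality and the conditional independence of $S_b$ and $n$ given $\mathcal H$ yield

$$|a|_b\le(\mathrm E\,n^\top Qn)^{1/2}+o(1),\qquad Q=\frac{H^\top\mathrm E[(Z^\circ)^2\mid\mathcal H]\,H}{mD}.$$

The matrix $Q$ is $\mathcal H$-measurable, and $0\preceq Q\preceq3I$ as in (4). Lemma 2, applied to $G^\circ$ given $\mathcal H$, and (3) give $\mathrm{tr}\,Q\le C4^{-L}D$.

*Step 3: change of measure.* For fixed $Q$ and $n$ drawn from the Gaussian law in (a),

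$$\ln \mathrm E\exp(Dn^\top Qn/12)\le\mathrm{tr}(Q)/6 .$$

Apply (F2) conditionally on $\mathcal H$ to obtain

$$\mathrm E\,n^\top Qn\le\frac{12}DI(n;\mathcal H\mid\mathcal G)+\frac2D\mathrm E\,\mathrm{tr}\,Q .$$

Together with (7), this proves the lemma. ∎

### 3.4. Progress along the chain

Let $\delta_k(j)$ be the maximum of $|v_j|_b$ over the batches in windows $1,\dots,k$, with $\delta_0(j)=0$.

**Lemma 5** *At every position in window $k\le W+1$ and for every $l\le L$,*

$$\sqrt{\mathcal I_l/D}\le CL^{3/2}\big(\delta_{k-1}(l)+2^{-L}\big)+o(1).\tag{8}$$

*Consequently, if $L$ exceeds an absolute constant, then $\delta_k(j)\le L^{2k}2^{-j}+o(1)$ for all $k\le W$ and $j\le L$.*

*Proof.* Given $\mathcal G_l$, the matrix $A_l+n\tilde v_l^\top$ has full row rank for every $n\in U_l^\perp$, by (c). Hence the likelihood of any value of $\Pi$ is either identically zero or smooth and positive in $n$. Apply (F1) to the posterior of $n_l$ and use (5):

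$$\mathcal I_l\le\frac1{2D}\mathrm E\Big[\|A^+\|^2\,\Big\|\sum_{b'}Z_{b'}\tilde v_l\Big\|^2\Big].$$

The sum runs over the batches of earlier windows. Given $(A,\Gamma)$, its terms are martingale differences. These batches contain at most $LD$ frames, so (1) and (4) give

$$\mathcal I_l/D\le CL^3\max_{b'}|\tilde v_l|_{b'}^2+o(1).$$

Now $q\tilde v_l\approx P^\perp v_l=\lambda v_l+\zeta$, with $\lambda\in[0,1]$, $\zeta\perp v_l$ and $\|\zeta\|\le1$. Given $A$ and the earlier windows, $\zeta$ is rotationally invariant in $v_l^\perp$. By Lemma 2 and (3),

$$|\zeta|_{b'}^2\le\frac{\mathrm E\|Z_{b'}\|_F^2}{(N-1)mD}\le C4^{-L}.$$

Thus $|\tilde v_l|_{b'}\le C(|v_l|_{b'}+2^{-L})+o(1)$, which proves (8).

For the second claim, use induction on $k$. For a batch $b$ in window $k$, combine Lemmas 3 and 4 with (4) and (8):

$$|v_j|_b\le C3^{-j}+CL^{3/2}\sum_{l<j}3^{l-j}\big(L^{2k-2}2^{-l}+2^{-L}\big)+o(1)\le CL^{2k-1/2}\,2^{-j}+o(1).$$

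For large $L$ this is at most $L^{2k}2^{-j}+o(1)$. ∎

The lower bound follows by moving the class signal along the chain, to a link that the learner has not reached.

**Theorem 6** *There is an absolute constant $C$ with the following property. Fix $\kappa\ge C$, $\Delta\ge1$, $t\ge1$ and $T$. For all sufficiently large $D$ there is a prior on $\mathcal P(D,\kappa,\Delta)$, with fixed $\mu$, under which every one-pass learner with at most $2^{-\sqrt\kappa}D^2$ bits and at most $tD$ training frames satisfies*

$$I(\vec y\,;\,\vec x,S,\omega)\le C\,T\Delta^2\,\frac{t\ln\kappa}{\sqrt\kappa}$$

*on a fresh utterance $(\vec x,\vec y)$.*

*Proof.* Even when $\Sigma$ is known, the information is at most $T\Delta_*^2/2\le2T\Delta^2$. We may therefore assume $t\le c\sqrt\kappa/\ln\kappa$. Then

$$J=\lceil(2W+4)\log_2L\rceil\le L,$$

and in particular $W\le L$.

We first use the unconditioned Gaussian matrix $A$. Work at the start of window $W+1$, so that $\tilde v_J=v_J$ and $\Pi$ contains the final state. Write $n,B,\mathcal G$ for $n_J,B_J,\mathcal G_J$. Lemma 5 gives

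$$\mathcal I_J/D\le L^{4W+4}4^{-J}+o(1)\le L^{-4}+o(1).\tag{9}$$

Define $f=\sum_{j\le J}f_jv_j$ by $f_0=1/\alpha_0$ and $f_j=-f_{j-1}\beta_j/\alpha_j$. This vector is $\mathcal G$-measurable, and (2) gives $A_Jf=e_1$. The chi-square laws give $\mathrm Ef_j^2\to s^{-2j-2}$, so $\mathrm E\|f\|^2\le J+1+o(1)$.

Let $g_1,\dots,g_T$ be the latent vectors of the test utterance. Put $\gamma_i=g_i\cdot v_J$ and $g_i^*=g_i+\gamma_iB^+n$. By (6), the test frames are

$$x_i=A_J(g_i^*+\theta y_if).\tag{10}$$

Let $\mathcal K$ be the expected divergence of the law of $g^*=(g_1^*,\dots,g_T^*)$, given $(\mathcal G,\Pi)$, from the standard Gaussian. The labels are centered and independent of $(g^*,\mathcal G,\Pi)$. Comparing the shifted vectors in (10) with the standard Gaussian, the cross term vanishes and

$$I(\vec y;\vec x,\Pi)\le I(\vec y;\vec x\mid\mathcal G,\Pi)\le\mathcal K+\tfrac12T\theta^2\,\mathrm E\|f\|^2.\tag{11}$$

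To bound $\mathcal K$, condition on $\gamma$, which is standard Gaussian and is part of $g^*$. The other coordinates form a Gaussian location mixture. The gradient of its log density, relative to the standard Gaussian, is $(\gamma_iB^+\hat n)_i$, where $\hat n=\mathrm E[n\mid\mathcal G,\Pi,g^*]$. By (F1),

$$\mathcal K\le\tfrac12\mathrm E\,\|\gamma\|^2\|B^+\|^2\|\hat n\|^2 .$$

By (1), the event $\|B^+\|>5L$ contributes $o(1)$. Otherwise fix $(\mathcal G,\gamma)$. The mean bound in (F1) shows that the conditional expectation of $\|\hat n\|^2$ is at most $2/D$ times the conditional information in $(\Pi,g^*)$ about $n$. As in (7), $g^*$ contributes at most $\frac12\|\gamma\|^2\|B^+\|^2$ to this information. Averaging and using (9),

$$\mathcal K\le25TL^2\,\mathcal I_J/D+o(1)\le25T/L^2+o(1).$$

Hence (11) is at most $25T/L^2+T\Delta^2(J+1)/L+o(1)$. Since $J\le Ct\ln L$, this has the required form. The bound is uniform in $\omega$ and the training labels, so it survives averaging over them.

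Finally, take as prior the law of the rescaled instance conditioned on the event $\mathcal E$ that it lies in $\mathcal P(D,\kappa,\Delta)$. The information under this prior is at most $(I+H(1_{\mathcal E}))/\Pr(\mathcal E)$, where $I$ is the unconditioned information and $H(1_{\mathcal E})$ is the entropy of the indicator. Since $\Pr(\mathcal E)\to1$, the theorem follows. ∎

So until it has read about $D\sqrt\kappa/\ln\kappa$ frames, a learner with this little memory extracts almost no information about the labels of a new utterance.

## 4. EVALUATION OF THE BOUNDS

**Setting:** Let $\iota$ denote the right-hand side in Theorem 6, and keep the assumptions of that theorem. Expectations are over its prior, so each lower bound below also holds for some fixed instance.

By Pinsker's inequality, the test labels and the learner's observations are within total variation $\sqrt{\iota/2}$ of being independent. For every loss $\ell$ with values in $[0,\ell_{\max}]$, the prediction $\hat y$ therefore satisfies

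$$\mathrm E\,\ell(\vec y,\hat y)\ \ge\ \inf_{\hat y_0}\mathrm E\,\ell(\vec y,\hat y_0)-\ell_{\max}\sqrt{\iota/2},$$

where $\hat y_0$ is a fixed output that ignores the audio. This covers both frame error and the Levenshtein phone error. For Gaussian regression, the rate–distortion bound gives a squared error of at least $e^{-2\iota}\ge1-2\iota$, against an optimum of at most $1/(1+\Delta^2)$.

**Results:** Table 1 combines Theorem 6 with Section 2.3.

| Learner | Memory (bits) | Training frames |
|---|---|---|
| Full sample covariance | unrestricted | $O(D)$ suffice |
| Every one-pass learner | at most $2^{-\sqrt\kappa}D^2$ | $\Omega(D\sqrt\kappa/\ln\kappa)$ are necessary |
| Accelerated learner of Fig. 1 | $O(D\ln(D\kappa))$ | $O(D\sqrt\kappa\ln\kappa)$ suffice |

**Table 1.** Frames needed for worst-case expected error $1/4$, with $T=1$, binary labels and $\Delta=3$. The Bayes error is below $0.002$. The lower bound is for fixed large $\kappa$ and sufficiently large $D$.

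The second row includes every method whose memory is $o(D^2)$. In particular it includes one epoch of the diagonal updates of [1] on linear acoustic features, stored with $o(D)$ bits per number. It also includes block-diagonal, low-rank and sketched approximations within the same memory budget. On this problem none of them can improve on the accelerated learner by more than a factor $O(\ln^2\kappa)$, whereas the full matrix removes the dependence on $\kappa$ altogether.

Three cases are not covered. The proof needs fresh frames, so it does not treat repeated epochs over a fixed training set. It needs a nonsingular law for the observations, so it does not treat noiseless regression. Finally, Lemma 5 amplifies small errors by $L^2$ in each window, which is why the memory constant is exponentially small in $\sqrt\kappa$. Avoiding that amplification is the main obstacle to reaching condition numbers polynomial in $D$.
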